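# Convergence, Recovery, and Safety against Eventually Memory-Bounded Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

An opponent plays arbitrarily for at most $\tau$ rounds and then becomes memory-bounded. How long after that moment can a learner be earning nearly the best-response payoff? *CMLeS* (Chakraborty & Stone, 2010) is claimed to need a time independent of $\tau$ while also converging in self-play. This paper shows that no algorithm can do so in general, and determines what is achievable. We consider two-player games, expected average payoffs, a stage Nash equilibrium fixed in advance, and opponents that never punish irreversibly.

Suppose self-play must eventually stay within $t^{-\alpha}$ of the equilibrium in round $t$. If the equilibrium omits one of the learner's actions and does not give the learner its highest payoff, the optimal recovery time is $\Theta(\tau^{r\alpha}\ln\tau)$ for $r\alpha<1$ and infinite for $r\alpha>1$. Here $r=2$ if the opponent's equilibrium strategy has full support, and $r=1$ otherwise. For all other equilibria it is $O(\ln\tau)$. A safe algorithm that knows no memory bound attains these rates, and matches the lower bounds in the leading constant. Even without convergence, learning and recovery conflict: in the Prisoner's Dilemma, learning exponent $c>1$ forces recovery exponent at least $1/c$, and this is sharp.

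## 1. Introduction

An agent that learns among other agents cannot assume that they have always behaved as they do now. They may have experimented, learned or bluffed before settling on a rule. Three standard criteria for learning in repeated games are *convergence* in self-play, *targeted optimality* against memory-bounded opponents, and *safety* against everyone else. It is natural to want the second criterion to cover opponents that settle late.

Chakraborty and Stone (2010) list this extension among the advantages of *CMLeS*. Their time bound is claimed to apply from the round in which the opponent becomes memory-bounded. We call the time needed after that round the *recovery time*, and ask how it must depend on the length $\tau$ of the preceding play. We find three things:

1. **Learning limits recovery.** In the Prisoner's Dilemma, under average payoffs, any algorithm that learns every forgiving memory-1 opponent has unbounded recovery time, even against an opponent that ends up always cooperating.
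2. **Convergence limits recovery.** For many equilibria, faster convergence in self-play forces slower recovery. Beyond a critical rate, recovery is impossible. In the Prisoner's Dilemma the critical rate is $1/t$.
3. **Safety adds no further cost.** Both limits are matched by safe algorithms, the first in the exponent and the second in the leading constant.

### 1.1. Related work

Bowling and Veloso (2001) proposed convergence as a criterion, and AWESOME (Conitzer & Sandholm, 2007) achieves it in general games. Targeted optimality against bounded memory is due to Powers and Shoham (2005). Chakraborty and Stone (2010; 2014) combine the two with safety. Our challenge for exposing a memory-bounded opponent is a shortened form of theirs.

Later work bounds regret against a fixed opponent of unknown memory (Masoumian & Wright, 2024) and against opponents with decaying memory (Liu et al., 2026). Loftin and Oliehoek (2022) prove impossibility results for general adaptive partners. Fruit et al. (2018) show a tension between short-term and long-term regret in weakly communicating MDPs. These works do not determine recovery times or relate them to a self-play rate.

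Our tools come from sequential change detection (Lorden, 1971; Lai, 1998). The change-of-measure argument, and the rule that delay is a logarithmic threshold divided by a Kullback–Leibler rate, are classical. Our $\ln\tau$ regime is an adaptation of them. Gauthier et al. (2026) and Capitaine et al. (2026) use sequential tests to detect departures from a prescribed profile in games. In our problem the learner also designs the pre-change behavior, subject to converging, so a lower bound must cover every design.

Perturbing one's own behavior to make it recognizable is known as watermarking (Mo & Sinopoli, 2009; Kim et al., 2026). Our critical rates are summability thresholds of the kind found by Kakutani (1948). Treating policies as bandit arms played in long batches follows de Farias and Megiddo (2006) and Arora et al. (2012).

### 1.2. Contributions

To our knowledge, the following results are new.

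1. A trade-off between learning time and recovery time, with the sharp exponent (Theorems 3.2 and 3.3).
2. The exact trade-off between convergence rate and recovery time, including its critical rates, logarithmic factor and leading constant (Theorems 4.3 and 4.4). The exponent does not depend on the opponent's memory.
3. A classification of all stage equilibria of all two-player games by the recovery time that converging to them forces (Theorem 5.1).

Section 2 gives definitions. Section 3 treats recovery without convergence, and Section 4 adds convergence. Section 5 presents the classification and examples, and Section 6 concludes.

## 2. Background and Concepts

The learner and the opponent have finite action sets $A$ and $B$, each of size at least two. They know the game and observe each joint action $(a_t,b_t)$. The learner's payoff is $u:A\times B\to[0,1]$, its largest payoff is $M$, and its maximin value is $v$.

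An algorithm specifies a strategy for each role and may use private random seeds. We state guarantees for the first role. An algorithm is *safe* if $\liminf_T \frac1T E\sum_{t\le T}u(a_t,b_t)\ge v$ against every opponent.

A memory-$K$ opponent $\pi$ assigns a distribution on $B$ to each *state* in $(A\times B)^K$. The state $\sigma_t$ consists of the $K$ joint actions before round $t$, padded initially with a fixed joint action. Playing against $\pi$ is a finite MDP.

We call $\pi$ *forgiving* if the optimal long-run average payoff $g$ is the same from every state. This excludes grim trigger, as Chakraborty and Stone also do. The average-reward optimality equation then has a solution (Puterman, 1994, Chapters 8–9). Let $H$ be the least span of a solution. Summing the equation over $m$ rounds gives two facts, valid from every state:

- **(F1)** Some deterministic memory-$K$ policy earns at least $mg-H$ in expectation.
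- **(F2)** No strategy earns more than $mg+H$ in expectation.

An opponent *switches to $\pi$ at $s$* if it behaves arbitrarily in rounds $1,\dots,s$ and follows $\pi$ afterwards. Write
$$\mathrm{Reg}(s,L)=E\sum_{t=s+1}^{s+L}\big(g-u(a_t,b_t)\big).$$

**Definition 1.** The *recovery time* $R_\epsilon(\tau;\pi)$ is the least $R\ge1$ such that $\mathrm{Reg}(s,L)\le\epsilon L$ for all $L\ge R$, all $s\le\tau$, and all opponents that switch to $\pi$ at $s$. It is infinite if there is no such $R$. The *learning time* is $R_\epsilon(0;\pi)$.

An $\epsilon$-guarantee with probability $1-\delta$ implies an $(\epsilon+\delta)$-guarantee in expectation, so our lower bounds also apply to PAC guarantees. Unless stated otherwise, asymptotic notation holds the game, the algorithm, $\pi$ and $\epsilon$ fixed.

Fix a stage Nash equilibrium $(p,q)$, with supports $A_0,B_0$ and payoff $u^*=u(p,q)\ge v$. Distances are in total variation. For $\alpha\in(0,\infty)$ put $\eta_t=t^{-\alpha}$, and for $\alpha=\infty$ put $\eta_t=0$.

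**Definition 2.** An algorithm is *$\alpha$-convergent* if in self-play, with probability 1, its two mixed actions are within $\eta_t$ of $p$ and $q$ in all but finitely many rounds $t$.

The convergence that *CMLeS* takes from AWESOME is the case $\alpha=\infty$.

Put $r=1$ if $B_0\ne B$, and $r=2$ if $B_0=B$. Once $\eta_t$ is below half of every positive entry of $p$ and $q$, define
$$J_t=\max\{\mathrm{KL}(q\|y):\|y-q\|\le\eta_t\}.$$
Let $q_t$ be a maximizer, and define $p_t$ from $p$ in the same way. For earlier $t$, put $J_t=0$ and $(p_t,q_t)=(p,q)$.

**Observation 1.** *Let $\alpha<\infty$. If $r=1$, then $J_t\sim\eta_t$. If $r=2$, then $J_t\sim\frac12(1/q'+1/q'')\eta_t^2$, where $q',q''$ are the two smallest entries of $q$.*

Indeed, for $y=q+d$,
$$\mathrm{KL}(q\|y)=y(B\setminus B_0)+\tfrac12\sum_{b\in B_0}d_b^2/q(b)+O(\eta_t^3).$$
For $r=1$ the first term dominates. For $r=2$ it vanishes, and the convex second term is largest at an extreme point of the ball, which moves mass $\eta_t$ between two actions.

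The lower bounds use two kinds of forgiving opponents. For each, $\Delta$ is the loss per round from continuing to play $p$.

**Definition 3.** The opponent $\pi$ is *hidden* if $\pi(\sigma)=q$ whenever $\sigma$ contains at most two joint actions outside $A_0\times B_0$. In this case $\Delta=g-u^*$.

The opponent $\pi$ is *visible* if:

1. the Markov chain of $p$ against $\pi$ has a single recurrent class, with stationary law $\mu$;
2. $\pi(\sigma)$ is supported in $B_0$ for all $\sigma\in(A_0\times B_0)^K$;
3. $I=\sum_\sigma\mu(\sigma)\mathrm{KL}(\pi(\sigma)\|q)$ is positive.

In this case $\Delta=g-\sum_\sigma\mu(\sigma)u(p,\pi(\sigma))$. The set $(A_0\times B_0)^K$ is closed under the chain, so it carries $\mu$, and $I<\infty$.

## 3. Recovery with Safety (*ReS*)

This section imposes no requirement on self-play.

### 3.1. Overview

*ReS* takes two nondecreasing, unbounded, positive integer sequences $m(t)$ and $\nu(t)$. It divides time into epochs. An epoch starting in round $t$ consists of $\nu(t)$ batches of $m(t)$ rounds, so its length is $w(t)=m(t)\nu(t)$. Let $N_k=1+|A|^{(|A||B|)^k}$. In each epoch *ReS* does the following:

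1. Discard all earlier statistics.
2. Take as arms the maximin strategy and all deterministic memory-$k$ policies, for the largest $k$ with $N_k^2\le\nu(t)$. If there is no such $k$, take only the maximin strategy.
3. Choose one arm per batch by Exp3, using the batch's average payoff as the reward.

### 3.2. Theoretical underpinnings

**Lemma 3.1.** *Let $\psi(t)=\nu(t)^{-1/4}\sqrt{\ln\nu(t)}$. Given any past, the expected average payoff in an epoch starting at $t$ is at least $v-\psi(t)$. If the opponent follows a forgiving memory-$K$ strategy throughout the epoch and $\nu(t)\ge N_K^2$, it is at least $g-H/m(t)-\psi(t)$.*

PROOF. With $N$ arms, $\nu$ steps and rewards in $[0,1]$, the expected total reward of Exp3 is at least that of any fixed arm minus $\sqrt{2\nu N\ln N}$, even for adaptively generated rewards (Bubeck & Cesa-Bianchi, 2012, Theorem 3.1). Since $N\le\sqrt\nu$, this deficit is at most $\nu\psi$.

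Define an arm's reward in a batch as the average payoff it would obtain starting from the actual history. The maximin arm has conditional mean at least $v$. The policy of (F1) has conditional mean at least $g-H/m$. □

Short epochs forget quickly, but they cannot evaluate policies that pay off slowly. The next theorem shows that every algorithm faces this conflict.

Consider the Prisoner's Dilemma (PD) with
$$u(D,C)=1,\quad u(C,C)=\tfrac23,\quad u(D,D)=\tfrac13,\quad u(C,D)=0.$$
Let $\pi_C$ always cooperate. For $n\ge6$, let $\pi_n$ cooperate after $(C,C)$, and cooperate with probability $1/n$ after any other joint action. Its optimality equation is solved by $g=2/3$, with bias $0$ at $(C,C)$ and $-2(n-1)/3$ elsewhere. So $\pi_n$ is forgiving and has $H\le n$.

**Theorem 3.2.** *In PD, let $\epsilon\le1/50$ and $n\ge6$. For every algorithm,*
$$\tau\ge\max\{20n,\ R_\epsilon(0;\pi_n)\}\quad\Longrightarrow\quad R_\epsilon(\tau;\pi_C)>n.$$
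*In particular, finite learning times for all $\pi_n$ force $R_\epsilon(\tau;\pi_C)\to\infty$. Learning times $O(n^c)$ with $c\ge1$ force $R_\epsilon(\tau;\pi_C)=\Omega(\tau^{1/c})$.*

PROOF. Run the algorithm against $\pi_n$ for $\tau$ rounds. Let $X$ be the expected number of rounds whose state is not $(C,C)$. Let $Y$ be the expected number of rounds in which the learner defects in state $(C,C)$. Between two such defections the opponent must cooperate in another state, so $Y\le1+X/n$.

In those other states the expected payoff is at most $\frac13+\frac2{3n}$. Hence
$$\epsilon\tau\ge\mathrm{Reg}(0,\tau)\ge X\Big(\frac13-\frac2{3n}\Big)-\frac Y3\ge\frac X6-\frac13,$$
and so $X\le6\epsilon\tau+2$.

For $0\le s\le\tau-n$, let $F_s$ be the event that $\sigma_{s+1}=(C,C)$ and the learner cooperates in rounds $s+1,\dots,s+n$. If $F_s$ fails, then either $\sigma_{s+1}\ne(C,C)$ or one of these rounds has a defection in state $(C,C)$. Therefore
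$$\sum_s\Pr(F_s^c)\le X+nY\le12\epsilon\tau+4+n\le0.34\,\tau<\frac{\tau-n+1}2.$$
So $\Pr(F_s)>1/2$ for some $s$.

Now let the opponent follow $\pi_n$ and switch to $\pi_C$ at this $s$. The two strategies agree in state $(C,C)$, so $\Pr(F_s)$ is unchanged. Against $\pi_C$ we have $g=1$, so regret is never negative. Thus $\mathrm{Reg}(s,n)>n/6>\epsilon n$. □

For $\pi_n$, the time bound of *CMLeS* is polynomial in $n$. Under average payoffs, any such bound therefore forces a recovery time that grows polynomially in $\tau$.

**Theorem 3.3.** *Let $0<\beta'<\beta<1$, $m(t)=\lceil t^{\beta'}\rceil$ and $\nu(t)=\lceil t^{\beta-\beta'}\rceil$. In every game ReS is safe, and for every forgiving memory-$K$ opponent*
$$R_\epsilon(\tau;\pi)=O\big(\tau^\beta+H^{1/\beta'}+N_K^{2/(\beta-\beta')}\big).$$
*The implied constant depends only on $\epsilon,\beta,\beta'$.*

PROOF. Safety follows from Lemma 3.1, because $\psi(t)\to0$ and the unfinished epoch at time $T$ has length $o(T)$.

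There is a round $t_0=O(H^{1/\beta'}+N_K^{2/(\beta-\beta')})$ beyond which $\nu\ge N_K^2$ and $H/m+\psi\le\epsilon/2$. Every epoch meeting $(s,s+L]$ has length at most $4(s+L)^\beta$. Charge regret 1 per round to the rounds before $t_0$, the epoch containing $t_0$, and the two end epochs. Lemma 3.1 then gives
$$\mathrm{Reg}(s,L)\le t_0+12(\tau^\beta+L^\beta)+\epsilon L/2.$$
This is at most $\epsilon L$ once $L$ exceeds the stated bound. □

For $c>1$, take $\beta'=1/c$. Then *ReS* learns $\pi_n$ in time $O(n^c)$, with a recovery exponent as close to $1/c$ as desired. The exponent in Theorem 3.2 is therefore sharp.

## 4. Convergence and Recovery with Safety (*CReS*)

### 4.1. Overview

A hidden opponent may respond only after $K$ consecutive actions outside $A_0$. A learner that stays within $\eta$ of equilibrium would need on the order of $\eta^{-K}$ rounds to provoke that response.

*CReS* avoids this search. Its copies play the moving strategies $p_t$ and $q_t$. A memory-bounded opponent has only finitely many mixed actions, so it cannot track $q_t$. Even by playing exactly $q$, it supplies evidence against itself at rate $J_t$.

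Fix an epoch schedule as in Section 3, with $w(t)=o(\ln t)$. Let $\phi_1,\phi_2,\dots$ list all memory-bounded strategies that assign to each state either $q$ or a positive rational distribution. The $i$th *grid point* $t_i$ is the first round with $\sum_{t\le t_i}J_t\ge i$, if there is one. Define the summable weights
$$\omega_s=\frac1{s\ln^2(s+1)}+\sum_{i:\,t_i=s}\frac1{i\ln^2(i+1)}.$$
*CReS* has three modes and starts in the first.

**Equilibrium mode.** Play $p_t$, or $q_t$ in the second role. A maximal run of rounds in this mode is a *stretch*. After round $t$, raise an alarm if any of the following holds:

1. $q_t(b_t)=0$.
2. For some round $s'$ of the current stretch and some $j\le s'$,
$$\sum_{k=s'}^t\ln\frac{\phi_j(b_k\mid\sigma_k)}{q_k(b_k)}\ge\ln\frac{j^2}{\omega_{s'}}.$$
Here each $\phi_j$ reads a state of its own memory length.
3. $W_t>t^{2/3}$, where $W_t$ is the sum of $u(p_k,q_k)-u(a_k,b_k)$ over all equilibrium-mode rounds $k\le t$.

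The same tests are also run with the roles exchanged, so two copies always agree on alarms.

**Check mode.** An alarm in round $t$ starts this mode, which lasts to the end of the epoch containing round $2t$. Play maximin, except that each epoch of length $w\ge4$ starting in this mode opens with a *challenge*. In a challenge, both players must play their first action $\lfloor\sqrt w\rfloor+1$ times and then their second action once.

If the other player fails a challenge, enter learning mode at the next epoch. If it passes them all, return to equilibrium mode.

**Learning mode.** Run *ReS* forever.

**Observation 2.** *A memory-$K$ opponent passes a challenge with probability at most $1/4$ whenever $\lfloor\sqrt w\rfloor\ge K$.*

In the last two rounds of the challenge it must give two different actions in the same state.

### 4.2. Theoretical underpinnings

**Theorem 4.1.** *CReS is $\alpha$-convergent and safe.*

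PROOF. In self-play all challenges are passed and test 1 never fires. For each pair $(j,s')$, the exponential of the sum in test 2, stopped at the end of the stretch, is a nonnegative supermartingale starting from 1. By Ville's inequality it reaches its threshold with probability at most $\omega_{s'}/j^2$. These bounds are summable, and each pair causes at most one alarm.

Also, $W_t$ is a martingale with increments bounded by 1, so Azuma's inequality gives $\Pr(W_t>t^{2/3})\le e^{-t^{1/3}/2}$. By Borel–Cantelli there are finitely many alarms. After the last check, the copies play $(p_t,q_t)$ forever.

Against any opponent there are at most $1+\log_2T$ alarms by time $T$. An equilibrium round $t$ without an alarm leaves $W_t\le t^{2/3}$, and a round with an alarm adds at most 1. Thus $W_T\le T^{2/3}+1+\log_2T$. Since $u(p_t,q_t)\ge v-2\eta_t$, the total shortfall below $v$ in equilibrium mode is at most $o(T)$.

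Challenges occupy $o(T)$ rounds, and the other check rounds use maximin. Lemma 3.1 covers learning mode. □

Call the equilibrium *free* if $u^*=M$, or if $A_0=A$ and $u$ is constant on $A\times B_0$. For free equilibria we use the *plain* variant of *CReS*, which sets $q_t=q$. Theorem 4.1 holds for it with the same proof.

Fix $\zeta\in(0,1)$, with $\zeta>r\alpha$ if $r\alpha<1$. A *window* is an interval $(s,s+L]$ with $L\le s^\zeta$. A window meets at most one stretch, because an alarm after $s$ suspends equilibrium mode beyond round $2s$.

**Lemma 4.2.** *Let the opponent switch to a forgiving $\pi$ at $s$. Let $G$ be the expected regret in the equilibrium-mode rounds of a window $(s,s+L]$. As $s\to\infty$, uniformly in $L$ and in the history up to $s$:*

*(a) if $r\alpha<1$, then $G\le((g-u^*)^++o(1))\ln(sJ_s)/J_s$;*

*(b) if $\pi$ is visible, then $G\le(\Delta+o(1))\ln s/I$;*

*(c) if $A_0=A$, then $G\le O(\ln s)$;*

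*(d) if the equilibrium is free, the plain variant has $G\le O(1)+\eta_sL$.*

PROOF. Call a state $\sigma$ *marked* if $\pi(\sigma)\ne q$. Take $\kappa>0$ with $2\kappa<\mathrm{KL}(\pi(\sigma)\|q)$ at all marked states. Choose a memory-$K$ strategy $\phi=\phi_j$ that equals $q$ at unmarked states and has $\mathrm{KL}(\pi(\sigma)\|\phi(\sigma))\le\kappa$ at marked ones. For a large constant $\Gamma$, put
$$\xi_t=\min\Big\{\Gamma,\ \ln\frac{\phi(b_t\mid\sigma_t)}{q_t(b_t)}\Big\},\qquad d_t(\sigma)=E[\xi_t\mid\sigma_t=\sigma].$$
The $\xi_t$ are bounded. For all large $t$:

- At unmarked states, $d_t=J_t$.
- At marked states where $\pi(\sigma)$ is supported in $B_0$, we have $d_t\ge\mathrm{KL}(\pi(\sigma)\|q)-2\kappa$, because $q_t\to q$.
- At the other marked states, $d_t\ge1$ if $\Gamma$ is large enough, because every action outside $B_0$ gives $\xi_t=\Gamma$.

So $d_t\ge J_t$ everywhere, and $d_t$ is bounded below by a positive constant at marked states.

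Consider test 2 for $\phi$, started in a round $s'>s$ of the stretch, with threshold at most $h\ge0$. The sum of the $\xi_t$ from $s'$ is below $h$ before the last round of the stretch. It therefore never exceeds $h+\Gamma$ within the stretch. Optional stopping gives
$$E\sum_t d_t(\sigma_t)\le h+\Gamma,\tag{1}$$
where the sum runs over the rounds of the stretch from $s'$ up to any fixed horizon.

*Proof of (a).* In the window, $J_t\sim J_s$. Grid points there are $O(1/J_s)$ apart and have indices $O(sJ_s)$. Let $s'$ be the first grid point of the stretch after $s$. The stretch has $O(1/J_s)$ rounds between $s$ and $s'$, and we may take $h=(1+o(1))\ln(sJ_s)$.

By (1), the expected number of remaining rounds is at most $(1+o(1))\ln(sJ_s)/J_s$. Only $O(\ln s)$ of them, in expectation, are marked. An unmarked round has expected regret at most $g-u^*+\eta_t$. Since $\ln(sJ_s)\sim(1-r\alpha)\ln s$ and $J_s\to0$, the claim follows.

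*Proof of (b).* Let $s'$ be the first round of the stretch after $s$, and take $h=(1+o(1))\ln s$. Let $N$ count the rounds of the stretch in the window.

For any function $f$ on states, the Poisson equation $f-\mu(f)=F-PF$ has a solution $F$, where $P$ is the kernel of $p$ against $\pi$. The actual kernel is within $\eta_t$ of $P$. Telescoping over the $N$ rounds gives
$$E\sum_tf(\sigma_t)=(\mu(f)+o(1))EN+O(1).$$
First take $f=\mathrm{KL}(\pi(\cdot)\|q)-2\kappa$ on $(A_0\times B_0)^K$ and $f=0$ elsewhere. Then $f\le d_t$, so for $2\kappa<I$, (1) gives $EN\le(1+o(1))\ln s/(I-2\kappa)$. Next take $f=g-u(p,\pi(\cdot))$, which gives $G\le(\Delta+o(1))EN+O(1)$. Finally let $\kappa\to0$.

*Proof of (c).* Let the *level* of a state be the fewest steps in which a marked state can be reached from it with positive probability. From a state of infinite level, $\pi$ plays $q$ forever. Then $g=u^*$, and since $A_0=A$, rounds in such states have zero expected regret.

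Let $V_k$ be the expected number of rounds at level $k$ in the stretch and window. By (1), with $s'$ as in (b), $V_0=O(\ln s)$. Since $p_t\ge p/2$, a state of finite level $k\ge1$ is followed by one of level $k-1$ with probability at least some $c_0>0$. Hence $c_0V_k\le V_{k-1}+1$. There are finitely many levels, so $G\le O(V_0+1)$.

*Proof of (d).* An action outside $B_0$ now ends the stretch. If $u^*=M$, every joint action in $A_0\times B_0$ pays $M$, so $G\le1+\eta_sL$.

Otherwise repeat the proof of (c), marking only the states in which $\pi$ can leave $B_0$. From a state of infinite level every payoff is $u^*$, so again $g=u^*$. Each marked round ends the stretch with probability bounded away from zero, so $V_0=O(1)$. □

**Theorem 4.3.** *For every forgiving $\pi$ and every $\epsilon>0$, CReS satisfies the following.*

*(a) If $r\alpha<1$, then*
$$R_\epsilon(\tau;\pi)\le\big((g-u^*)^++o(1)\big)\frac{\ln(\tau J_\tau)}{\epsilon J_\tau}.$$
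*If $r\alpha=1$, then $R_\epsilon(\tau;\pi)$ is finite for every $\tau$.*

*(b) If $\pi$ is visible, then $R_\epsilon(\tau;\pi)\le(\Delta+o(1))\ln\tau/(\epsilon I)$.*

*(c) If $A_0=A$, then $R_\epsilon(\tau;\pi)=O(\ln\tau)$.*

*(d) If the equilibrium is free, the plain variant has $R_\epsilon(\tau;\pi)=O(w(2\tau))$.*

PROOF. Consider a window after a switch at a large $s$. It meets at most two check phases, each of which may begin, within the window, partway through an epoch. Every other check epoch in the window opens with a challenge. By Observation 2, the expected number of these is at most $4/3$.

Learning mode contributes at most two incomplete epochs. Its complete epochs have regret $o(1)$ per round, by Lemma 3.1. Hence
$$\mathrm{Reg}(s,L)\le\Phi(s)+o(1)L,\tag{2}$$
where $\Phi(s)$ is $6w(2s)$ plus the relevant bound of Lemma 4.2, with $\eta_sL$ absorbed into the last term. In every case $\Phi(s)=o(s^\zeta)$.

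Inequality (2) extends to all $L$. Cut $(s,s+L]$ into successive windows of maximal length. An opponent that switches at $s$ also switches at every later time, so (2) applies to each window. For each window after the first, the $\Phi$ term is $o(1)$ times the length of the preceding window.

Given $\kappa\in(0,1)$, choose $s_0$ beyond which the $o(1)$ in (2) is at most $\kappa\epsilon$. Treat an earlier switch as a switch at $s_0$, at an extra cost of $s_0$. For $\tau\ge s_0$ this gives
$$R_\epsilon(\tau;\pi)\le1+\frac{s_0+\max_{s_0\le s\le\tau}\Phi(s)}{(1-\kappa)\epsilon}.$$
Since $w(2\tau)=o(\ln\tau)$ and $\kappa$ is arbitrary, the four asymptotic bounds follow.

If $r\alpha=1$, then $\sum_tJ_t=\infty$. Letting the horizon in (1) grow shows that every stretch ends almost surely. Every sufficiently late check phase contains a challenge, so learning mode is reached almost surely. Thus $\limsup_L\mathrm{Reg}(s,L)/L\le0$. This is uniform over $s\le\tau$ and over opponents, since there are finitely many histories of length at most $\tau$. □

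### 4.3. Matching lower bounds

The next theorem applies even to algorithms that are unsafe and know $\pi$ in advance.

**Theorem 4.4.** *Let $\pi$ be hidden or visible, and let $0<\epsilon<\Delta$. Every $\alpha$-convergent algorithm satisfies the following.*

*(a) If $\pi$ is hidden and $r\alpha<1$, then*
$$R_\epsilon(\tau;\pi)\ge(\Delta-o(1))\frac{\ln(\tau J_\tau)}{\epsilon J_\tau}.$$

*(b) If $\pi$ is visible, then $R_\epsilon(\tau;\pi)\ge(\Delta-o(1))\ln\tau/(\epsilon I)$.*

*(c) If $\pi$ is hidden and $r\alpha>1$, then $R_\epsilon(\tau;\pi)=\infty$ for all large $\tau$.*

PROOF. The opponent runs a copy of the algorithm and then switches to $\pi$. We choose the switch time so that the learner is unlikely to react.

*Step 1: change of measure.* Let $x_t,y_t$ be the mixed actions that the algorithm prescribes for the two roles. They are functions of the private seeds and the first $t-1$ rounds. Let $\mathbb P$ be the law of self-play, and $\mathbb P_s$ the law when the opponent switches at $s$. Under $\mathbb P_s$, $y_t$ still denotes what the copy would have played.

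Fix $0<\rho<\min\{\frac12,\Delta-\epsilon\}$. Let $\theta$ be the first round $t>t_0$ in which $\|x_t-p\|>\eta_t$ or $\|y_t-q\|>\eta_t$. By convergence, we can fix $t_0$ so that $\mathbb P(\theta<\infty)\le\rho$. For $s>t_0+K$ and a length $n$, put
$$Z_t=\sum_{k=s+1}^t\ln\frac{\pi(b_k\mid\sigma_k)}{y_k(b_k)},\qquad Z^*=\sup\{Z_t:s\le t\le s+n,\ t<\theta\}.$$
The event $\{\theta=t+1\}$ is determined by the seeds and the first $t$ rounds. On these, the likelihood ratio of $\mathbb P_s$ to $\mathbb P$ is $e^{Z_t}$. Summing over $t$ gives, for any $z$,
$$\mathbb P_s(\theta\le s+n)\le\rho+e^z\,\mathbb P(s<\theta\le s+n)+\mathbb P_s(\theta>s,\ Z^*>z).\tag{3}$$

*Step 2: the switch time in (a) and (b).* Put $\iota=J_\tau$ in (a) and $\iota=I$ in (b). Let
$$\ell=\ln(\tau\iota)=\Theta(\ln\tau),\qquad n=\lfloor(1-2\rho)\ell/\iota\rfloor,\qquad z=(1-\rho)\ell.$$
The interval $[\tau-\tau/\ln\tau,\ \tau]$ contains $e^{(1-o(1))\ell}$ disjoint intervals $(s,s+n]$. The time $\theta$ lies in at most one of them. So one of them has $\mathbb P(s<\theta\le s+n)\le e^{-(1-o(1))\ell}$. For this $s$, the middle term of (3) is $o(1)$.

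*Step 3: hidden opponents.* Let $\chi$ be the first round after $s$ whose state contains at least three joint actions outside $A_0\times B_0$. In rounds $s<t<\chi$ the opponent plays $q$.

Each round $t$ with $t_0<t<\min(\theta,\chi)$ falls outside $A_0\times B_0$ with conditional probability at most $2\eta_t$. A union bound over triples of such rounds within distance $K$ gives
$$\mathbb P_s\big(\chi\le\min(\theta,s+n)\big)\le8K^2\sum_{s-K<t\le s+n}\eta_t^3.\tag{4}$$

Before $\min(\theta,\chi)$, the increments of $Z$ have conditional mean $\mathrm{KL}(q\|y_t)\le J_t$ and absolute value $O(\eta_t)$. Stop $Z$ just before that time. By the $L^2$ maximal inequality for martingales, the probability that it exceeds $\sum_{s<t\le s+n}J_t+x$ by round $s+n$ is
$$O\Big(x^{-2}\sum_{s<t\le s+n}\eta_t^2\Big).\tag{5}$$

In case (a), Observation 1 gives $\sum J_t=(1-2\rho+o(1))\ell$, $\sum\eta_t^2=O(\ell)$ and $\sum\eta_t^3=o(1)$. Take $x=\rho\ell/2$. Then (4) and (5) are $o(1)$, and so is the last term of (3). Hence
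$$\mathbb P_s\big(\min(\theta,\chi)\le s+n\big)\le\rho+o(1).$$
No action earns more than $u^*$ against $q$. Therefore
$$\mathrm{Reg}(s,n)\ge(\Delta-\rho-o(1))n.\tag{6}$$

*Step 4: visible opponents.* The probability that $\theta>s$ and $\sigma_{s+1}\notin(A_0\times B_0)^K$ is $O(\eta_s)$. Couple the learner's next $n$ actions with independent draws from $p$. A disagreement before $\theta$ has probability at most $n\eta_s=o(1)$. So, apart from probability $o(1)$, these rounds agree until $\theta$ with a run of the chain of $p$ against $\pi$ started in $(A_0\times B_0)^K$.

Along that run $b_t\in B_0$. Replacing $y_t$ by $q$ therefore changes $Z$ by $O(n\eta_s)=o(1)$ before $\theta$. By the ergodic theorem, with probability $1-o(1)$ all of the first $n$ partial sums of $\ln(\pi(b_t\mid\sigma_t)/q(b_t))$ are at most $(1+\rho)In\le z-2\rho^2\ell$.

The last term of (3) is again $o(1)$. Play thus agrees with the chain for all $n$ rounds with probability at least $1-\rho-o(1)$. The chain's expected total payoff is $n(g-\Delta)+O(1)$, so (6) holds here too.

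*Step 5: conclusion of (a) and (b).* By (6) and (F2), $\mathrm{Reg}(s,L)\ge(\Delta-\rho-o(1))n-H$ for every $L\ge n$. Since $\Delta-\rho>\epsilon$, this exceeds $\epsilon L$ for some $L\ge n$ of size $(\Delta-\rho-o(1))n/\epsilon$. Let $\rho\to0$.

*Step 6: proof of (c).* Now $\sum J_t$, $\sum\eta_t^2$ and $\sum\eta_t^3$ all converge. Apply Steps 1 and 3 with $z=1$ and $x=1/2$. As $s\to\infty$, the tails of these series tend to zero, and so does $\mathbb P(s<\theta<\infty)$. The bounds are uniform in $n$, so $\mathbb P_s(\chi<\infty)\le\rho+o(1)$.

For large $s$, the expected payoff in every round after $s$ is then at most $u^*+\rho+o(1)<g-\epsilon$. □

## 5. Results

We now apply the bounds to arbitrary games and to three examples.

**Theorem 5.1.** *Every stage equilibrium falls in exactly one row below.*

| Equilibrium | Recovery time under $\alpha$-convergence |
|---|---|
| 1. Free | $O(f(\tau))$ for any prescribed nondecreasing $f\to\infty$ |
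| 2. Not free, $A_0=A$ | $\Theta(\ln\tau)$ for every $\alpha$ |
| 3. Not free, $A_0\ne A$, $B_0\ne B$ | $\Theta(\tau^\alpha\ln\tau)$ if $\alpha<1$; finite if $\alpha=1$; infinite if $\alpha>1$ |
| 4. Not free, $A_0\ne A$, $B_0=B$ | $\Theta(\tau^{2\alpha}\ln\tau)$ if $\alpha<\frac12$; finite if $\alpha=\frac12$; infinite if $\alpha>\frac12$ |

*Each upper bound is attained by one safe algorithm, for all forgiving opponents and all $\epsilon>0$. In rows 2–4, one forgiving opponent forces the lower bounds on every algorithm, for all small $\epsilon$ and large $\tau$.*

PROOF. The upper bounds are Theorems 4.1 and 4.3. For row 1, choose the schedule so that $w(2t)=O(f(t))$.

For row 2, let $(a^*,b^*)$ maximize $u$ on $A\times B_0$. Every action earns $u^*$ against $q$, and $u$ is not constant on this set. Hence $u(a^*,b^*)>u^*$ and $q(b^*)<1$. Let $\pi$ play $b^*$ after the learner plays $a^*$, and $q$ otherwise.

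Since $\pi$ depends only on the learner's last action, it is forgiving, and its chain against $p$ has a single recurrent class. It is visible, with
$$I=p(a^*)\ln\frac1{q(b^*)}>0,\qquad\Delta\ge(1-p(a^*))\big(u(a^*,b^*)-u^*\big)>0.$$
Apply Theorem 4.4(b).

For rows 3 and 4, choose $a'\notin A_0$, a joint action with $u(a^*,b^*)=M$, and $K>3/(M-u^*)$. Let $\pi$ play $b^*$ if the learner played $a'$ at least three times in the last $K$ rounds, and $q$ otherwise.

This opponent depends only on the learner's actions, so it is forgiving, and it is hidden. Cycling through three plays of $a'$ and $K-3$ plays of $a^*$ shows that $g\ge M-3/K>u^*$. Apply Theorem 4.4(a) and (c), with Observation 1. □

**Prisoner's Dilemma.** The equilibrium $(D,D)$ is in row 3. Let $\pi$ cooperate exactly when the learner's last three actions were $C$. Any two payoffs of 1 are separated by three payoffs of 0, so $g=2/3$ and $\Delta=1/3$. For $\alpha<1$ and $\epsilon<1/3$, the optimal recovery time is
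$$(1+o(1))\,\frac{1-\alpha}{3\epsilon}\,\tau^\alpha\ln\tau.$$

For $\alpha=\infty$, recovery is impossible. This remains so under the discounted criterion of Chakraborty and Stone (2010). Step 6 bounds the expected payoff of every round after the switch by nearly $1/3$. With discount factor $\gamma$, constant cooperation has normalized return at least $2\gamma^3/3$ from any state. For $\gamma^3>1/2$ and small $\epsilon,\delta$, no algorithm therefore has both the convergence and the eventual-memory guarantee claimed for *CMLeS*, even if it is told that $K=3$.

**Matching pennies.** With payoff 1 for a match and 0 otherwise, the equilibrium is in row 2. Let $\pi$ play heads after the learner plays heads, and uniformly otherwise. Then $\Delta=\frac12$ and $I=\frac12\ln2$. For $\epsilon<1/2$ and every $\alpha$, the optimal recovery time is $(1+o(1))\log_2\tau/\epsilon$.

**Matching pennies with a dominated action.** Give the learner a third action that always pays 0. The equilibrium is unchanged, but it moves to row 4, with $J_\tau\sim2\tau^{-2\alpha}$. One dominated action thus raises the worst-case recovery time from logarithmic to polynomial when $\alpha<1/2$, and to infinity when $\alpha>1/2$.

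## 6. Conclusion and Future Work

A time bound for memory-bounded opponents cannot in general be restarted at the moment an opponent becomes memory-bounded. The caution needed against slowly forgiving opponents forces recovery time to grow with the past. Convergence in self-play adds a second cost, whose order is determined by the convergence rate and by the supports and payoffs of the equilibrium.

Several questions remain. At $r\alpha=1$ we prove that recovery time is finite, but we do not determine its growth. The bounds of Section 4 are asymptotic for each fixed opponent, and we have not optimized computation or the dependence of lower-order terms on $K$. We also leave open the classification for more than two players, and for self-play that converges to a history-dependent equilibrium of the repeated game.
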